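\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\amin}{\alpha_{\min}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of Goldstein Stationarity for\\ Inexact Direct Search in Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diouane, Kungurtsev, Rinaldi and Zeffiro proved that direct search reaches Goldstein stationary points of a nonsmooth bilevel problem whose lower level is solved to a fixed accuracy. We give a simpler proof, for both their directional and their mesh based scheme. The rejected poll points show that the true objective, plus $\epsilon$ times the distance from the limit point, has a local minimizer near that point. The optimality condition at this minimizer is the desired conclusion. The argument also halves the original stationarity tolerance, and an example shows that the new constants are optimal.
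\end{abstract}

\section{Introduction}

In bilevel optimization, each evaluation of the objective calls for the solution of a second optimization problem. We consider
\begin{equation}\label{eq:pb}
\min_{x\in\R^{n}}\ F(x):=f(x,y(x)),\qquad \{y(x)\}=\argmin_{y\in Z} g(x,y),
\end{equation}
where $Z\subset\R^{n_y}$, and where $y(x)$ is known only up to an error $\varepsilon$. A direct-search method for~\eqref{eq:pb} compares perturbed values of $F$. Since the perturbation does not vanish, only approximate stationarity can be expected.

The main result of Diouane, Kungurtsev, Rinaldi and Zeffiro~\cite{dkrz} quantifies this for Lipschitz continuous $F$. Their methods use a floor $\amin>0$ on the polling radius, and reach $(\amin,\epsilon)$-Goldstein stationary points with
\begin{equation}\label{eq:old}
\epsilon=\frac{4L_f\varepsilon}{\amin}+c\,\amin
\qquad\text{or}\qquad
\epsilon=\frac{4L_f\varepsilon}{\amin}.
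\end{equation}
Here $L_f$ is the Lipschitz constant of $f$ in $y$. The first bound concerns a directional scheme with sufficient decrease coefficient $c$ \cite[Theorem~3.1]{dkrz}. The second concerns a variant of mesh adaptive direct search (MADS)~\cite{mads} with simple decrease \cite[Theorem~4.1]{dkrz}. This note reproves both. The separate results of~\cite{dkrz} on smooth objectives are not discussed.

\subsection{Previous Work}

We know of two ways to pass from unsuccessful polls to Goldstein stationarity. The one in~\cite{dkrz} adds a quadratic to $F$, with a weight chosen so that the sum has a minimizer inside the polling ball. It then differentiates the quadratic, solves the optimality condition for a subgradient of $F$, and estimates that subgradient from the position of the minimizer.

The other is Goldstein's descent argument~\cite{goldstein}, of which \cite[Lemma~5.2]{ding} is a concise recent account. It takes the shortest vector of the Goldstein subdifferential, which exists because that set is compact. It then writes the projection inequality for this vector and applies Lebourg's mean value theorem along it. The Goldstein--Lebourg approach is used for stochastic direct search in~\cite{palmieri}; see also \cite[Appendix~F]{greenstein} for random exploration steps. In the bilevel setting, guarantees of the type~\eqref{eq:old} are extended to linesearch methods and to constrained problems in~\cite{cesaroni}.

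The device used here, perturbing a function by a multiple of the distance from a point, is classical. It is the idea of Ekeland's variational principle~\cite{ekeland}, in the elementary finite dimensional form of Hiriart-Urruty~\cite{hu}. The resulting link between lack of decrease and small subgradients is a form of the decrease principle of nonsmooth analysis (see \cite{cl} and \cite[Chapter~3]{clsw}). None of these theorems is invoked below. The passage to the limit in rejected polls, and the plan of looking for an interior minimizer, come from~\cite{dkrz}. What we add is the observation that the distance is the perturbation suited to this problem.

\subsection{Contributions}
\begin{itemize}
\item We derive both theorems from one lemma with a four-sentence proof. The earlier arguments are already short, so the saving is a few steps and prerequisites. Remark~\ref{rem:compare} lists them.
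\item We obtain half of each tolerance in~\eqref{eq:old}, with a single Clarke subgradient as certificate. The quadratic argument gives a single subgradient but loses the factor two. Goldstein's argument gives the smaller constant, but only for a convex combination of subgradients.
\item We show that the halved constants are attained.
\end{itemize}

\section{Background and Preliminaries}

The hypotheses are those of~\cite{dkrz}. The first is in force throughout.

\begin{assumption}\label{as:oracle}
For each $x$, the lower-level minimizer $y(x)$ exists and is unique, and an oracle returns $\tilde y(x)$ with $\n{\tilde y(x)-y(x)}\le\varepsilon$.
\end{assumption}
\begin{assumption}\label{as:low}
There is $f_{\rm low}\in\R$ with $f\ge f_{\rm low}$.
\end{assumption}
\begin{assumption}\label{as:lip}
Each $f(x,\cdot)$ is $L_f$-Lipschitz, and $F$ is Lipschitz.
\end{assumption}

The methods see only $\tilde F(x):=f(x,\tilde y(x))$. Under Assumption~\ref{as:lip},
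\begin{equation}\label{eq:noise}
|\tilde F(x)-F(x)|\le L_f\varepsilon\qquad\text{for all }x .
\end{equation}

Let $B_\delta(x)$ be the closed Euclidean ball with center $x$ and radius $\delta$, and let $\partial$ denote the Clarke subdifferential. A point $\bar x$ is \emph{$(\delta,\epsilon)$-Goldstein stationary} if
\[
\partial_\delta F(\bar x):=\conv\bigcup_{z\in B_\delta(\bar x)}\partial F(z)
\]
contains a vector of norm at most $\epsilon$. We will prove the stronger property
\begin{equation}\label{eq:stat}
\n{\xi}\le\epsilon\quad\text{for some }\xi\in\partial F(z)\text{ and some $z$ with }\n{z-\bar x}<\delta .
\end{equation}
We use only three basic rules, valid for Lipschitz functions $\phi,\psi:\R^n\to\R$ \cite[Propositions~2.3.2, 2.3.3 and~2.1.2]{clarke}:
\begin{enumerate}
\item[(a)] $0\in\partial\phi(z)$ if $z$ is a local minimizer of $\phi$;
\item[(b)] $\partial(\phi+\psi)(z)\subset\partial\phi(z)+\partial\psi(z)$;
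\item[(c)] $\partial\psi(z)\subset B_\epsilon(0)$ if $\psi$ is $\epsilon$-Lipschitz.
\end{enumerate}

\subsection{Algorithm}

Both schemes of~\cite{dkrz} start from $x_0\in\R^n$ and $\alpha_0\ge\amin>0$, and use a function $\rho\ge0$. We let them run without the optional stopping test. Iteration $k$ is as follows.
\begin{enumerate}
\item \emph{Search.} Look in a finite, possibly empty, set for a point $t$ with
\begin{equation}\label{eq:test}
\tilde F(t)<\tilde F(x_k)-\rho(\alpha_k).
\end{equation}
\item \emph{Poll.} If there is none, choose a finite set $D_k$ of nonzero directions and test~\eqref{eq:test} at the points $t=x_k+\alpha_kd$, $d\in D_k$.
\item \emph{Update.} If some $t$ passed the test, the iteration is \emph{successful} and $x_{k+1}=t$. Otherwise it is \emph{unsuccessful} and $x_{k+1}=x_k$. Set $\alpha_{k+1}$ by the rule of Section~\ref{s:suff} or Section~\ref{s:simple}.
\end{enumerate}

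The poll directions are \emph{dense along} an infinite index set $K$ if every unit vector is the limit of $d_k/\n{d_k}$ along some subsequence of $K$, for some choice of $d_k\in D_k$. This is the sense in which density is used in~\cite{dkrz}. For $n\ge2$ it is equivalent to density of the set of all these normalized directions in the unit sphere, since the sphere has no isolated points. For $n=1$ it means that both signs occur infinitely often.

The next lemma contains all the nonsmooth analysis in this note.

\begin{lemma}\label{l:key}
Let Assumption~\ref{as:lip} hold, and let $\bar x\in\R^n$, $\delta>0$ and $r\ge0$. Suppose that for every unit vector $u$ there are sequences $x^j\to\bar x$ and $t^j\to\bar x+\delta u$ with $\tilde F(t^j)\ge\tilde F(x^j)-r$. Then~\eqref{eq:stat} holds with $\epsilon=(r+2L_f\varepsilon)/\delta$.
\end{lemma}

\begin{proof}
By~\eqref{eq:noise} we have $F(x^j)\le F(t^j)+\epsilon\delta$, so in the limit $F(\bar x)\le F(\bar x+\delta u)+\epsilon\delta$ for every unit vector $u$. This says that
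\[
\Phi(z):=F(z)+\epsilon\n{z-\bar x}
\]
is at least as large on the boundary of $B_\delta(\bar x)$ as at its center. Hence the minimum of the continuous function $\Phi$ over this ball is attained at some interior point $z$ (if it is attained on the boundary, take $z=\bar x$). Rules (a)--(c) give $0\in\partial\Phi(z)\subset\partial F(z)+B_\epsilon(0)$, which is~\eqref{eq:stat}.
\end{proof}

\begin{remark}\label{rem:compare}
With this $\Phi$, the boundary comparison is the limiting poll inequality itself, and the optimality condition is the conclusion itself. The quadratic argument has to calibrate a weight, compute a gradient, solve for a subgradient and estimate its norm. Here those steps give way to rule (c), with (b) applied to a nonsmooth summand instead of a smooth one. The factor two disappears because a paraboloid that rises by $\epsilon\delta$ over a radius $\delta$ reaches slope $2\epsilon$, while the cone has slope $\epsilon$.

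Compared with Goldstein's argument, we need no compactness or convexity of $\partial_\delta F(\bar x)$, no projection onto it, and no mean value theorem. The standard proof of Lebourg's theorem \cite[Theorem~2.3.7]{clarke} alone already finds an interior extremum of a perturbed function and applies (a) and (b) there, and it needs a chain rule as well.
\end{remark}

\section{Sufficient decrease condition}\label{s:suff}

The directional scheme \cite[Algorithm~2 and Section~3.1]{dkrz} uses $\rho(\alpha)=\frac c2\alpha^2$ with $c>0$, and $D_k=\{g_k\}$ with $\n{g_k}=1$. Given $0<\theta<1\le\gamma$, it takes $\alpha_{k+1}\in[\alpha_k,\gamma\alpha_k]$ after a successful iteration, and $\alpha_{k+1}=\max\{\amin,\theta\alpha_k\}$ after an unsuccessful one.

\begin{theorem}\label{th:suff}
Let Assumptions~\ref{as:low} and~\ref{as:lip} hold, and let the directions $g_k$ be dense along $\mathbb N_0$. Then $x_k$ equals a fixed point $\bar x$ for all large $k$. This point satisfies~\eqref{eq:stat}, and so is $(\delta,\epsilon)$-Goldstein stationary, with
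\[
\delta=\amin,\qquad \epsilon=\frac{2L_f\varepsilon}{\amin}+\frac{c\,\amin}{2}.
\]
\end{theorem}

\begin{proof}
Put $r=\frac c2\amin^2$. Since $\alpha_k\ge\amin$, a successful iteration lowers $\tilde F(x_k)$ by more than $r$, and an unsuccessful one leaves it unchanged. As $\tilde F\ge f_{\rm low}$, only finitely many iterations are successful. After the last of them the stepsize contracts to its floor in finitely many steps. Thus, for all large $k$, we have $x_k=\bar x$, $\alpha_k=\amin$ and
\[
\tilde F(\bar x+\amin g_k)\ge\tilde F(\bar x)-r .
\]
Every unit vector is a subsequential limit of $\{g_k\}$, so Lemma~\ref{l:key} applies with $\delta=\amin$.
\end{proof}

Balancing the two terms of $\epsilon$ gives the following.

\begin{corollary}
If $L_f\varepsilon>0$ and $\amin=2\sqrt{L_f\varepsilon/c}$, then Theorem~\ref{th:suff} holds with $\delta=2\sqrt{L_f\varepsilon/c}$ and $\epsilon=2\sqrt{cL_f\varepsilon}$.
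\end{corollary}

\section{Simple decrease condition}\label{s:simple}

The mesh based scheme \cite[Algorithm~3 and Section~4.1]{dkrz} uses $\rho=0$. Its trial points lie on a mesh of size $\alpha_k$, whose structure plays no role here. It also keeps a frame size $\Delta_k$, with $\Delta_0=\alpha_0$. Given $0<\theta<1$ and $\mu(s):=\min\{s,s^2\}$, the update is\footnote{In~\cite{dkrz} the mesh update after a success is printed without a shift of index, and could also be read as $\alpha_{k+1}=\mu(\Delta_k)$. We use only $\alpha_{k+1}\ge\mu(\Delta_k)$, which holds under either reading.}
\[
(\Delta_{k+1},\alpha_{k+1})=
\begin{cases}
\big(\Delta_k/\theta,\ \mu(\Delta_k/\theta)\big)&\text{if $k$ is successful},\\[2pt]
\big(\max\{\amin,\theta\Delta_k\},\ \min\{\mu(\Delta_k),\theta\alpha_k\}\big)&\text{otherwise}.
\end{cases}
\]
The poll steps are required to satisfy
\begin{equation}\label{eq:frame}
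b_1(\alpha_k)\Delta_k\le\n{\alpha_kd}\le b_2(\alpha_k)\Delta_k\qquad(d\in D_k),
\end{equation}
where $b_1(s)$ and $b_2(s)$ are positive and tend to $1$ as $s\to0$.

We first check that the mesh can become fine only when the frame is at its floor. Any of the three arguments needs this fact, which is stated without proof in~\cite{dkrz}.

\begin{lemma}\label{l:frame}
Let $m=\theta\min\{1,\amin\}$. For every $k$, either $\Delta_k=\amin$ or $\alpha_k\ge m\Delta_k$. In particular, $\alpha_k<m\amin$ implies $\Delta_k=\amin$.
\end{lemma}

\begin{proof}
We use induction, starting from $\alpha_0=\Delta_0$. Since $\Delta_k\ge\amin$, we have $\mu(\Delta_k)\ge m\Delta_k/\theta\ge m\Delta_{k+1}$. So the only case to check is an unsuccessful iteration with $\alpha_{k+1}=\theta\alpha_k$ and $\Delta_{k+1}=\theta\Delta_k>\amin$. There $\Delta_k>\amin$, and hence $\alpha_{k+1}/\Delta_{k+1}=\alpha_k/\Delta_k\ge m$.
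\end{proof}

\begin{theorem}\label{th:simple}
Let Assumption~\ref{as:lip} and condition~\eqref{eq:frame} hold. Let $K$ be an infinite set of unsuccessful iterations along which $x_k\to\bar x$, $\alpha_k\to0$, and the poll directions are dense. Then $\bar x$ satisfies~\eqref{eq:stat}, and so is $(\delta,\epsilon)$-Goldstein stationary, with
\[
\delta=\amin,\qquad \epsilon=\frac{2L_f\varepsilon}{\amin}.
\]
\end{theorem}

\begin{proof}
Given a unit vector $u$, pass to a subsequence of $K$ and choose $d_k\in D_k$ with $d_k/\n{d_k}\to u$. Lemma~\ref{l:frame} and~\eqref{eq:frame} give $\n{\alpha_kd_k}\to\amin$, so $t_k:=x_k+\alpha_kd_k\to\bar x+\amin u$. These iterations are unsuccessful, so $\tilde F(t_k)\ge\tilde F(x_k)$. Lemma~\ref{l:key} applies with $\delta=\amin$ and $r=0$.
\end{proof}

The statement in~\cite{dkrz} also assumes that a level set of $F$ is bounded. Once $K$ is given, this is not needed.

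\begin{corollary}
If $L_f\varepsilon>0$ and $\amin=2\sqrt{L_f\varepsilon}$, then Theorem~\ref{th:simple} holds with $\delta=2\sqrt{L_f\varepsilon}$ and $\epsilon=\sqrt{L_f\varepsilon}$.
\end{corollary}

\section{An illustration of sharpness}

One example attains both bounds. Let $n=n_y=1$, $x_0=0$, $\alpha_0=\amin=1$ and $\theta=\frac12$, and omit the search step. Fix $L_f,\varepsilon>0$. Put $r=c/2$ for the directional scheme and $r=0$ for the mesh based one, so that our theorems give $\epsilon=r+2L_f\varepsilon$. Take $Z=\R$, $g(x,y)=y^2$, and
\[
f(x,y)=\epsilon|x-2|+L_f\max\{y,-\varepsilon\},\qquad
\tilde y(x)=\begin{cases}-\varepsilon,&x=0,\\ \phantom{-}\varepsilon,&x\ne0.\end{cases}
\]
Then $y(x)=0$ and $F(x)=\epsilon|x-2|$. All the assumptions hold, and the level sets of $F$ are bounded. Moreover,
\[
\tilde F(-1)>\tilde F(1)=\epsilon+L_f\varepsilon=\tilde F(0)-r,
\]
so the trial points $\pm1$ are both rejected at the origin.

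The directional scheme with $g_k=(-1)^k$ therefore never moves. Neither does the mesh based scheme with mesh $\alpha_k\mathbb Z$ and $D_k=\{\pm2^k\}$, for which $\alpha_k=2^{-k}$, $\Delta_k=1$, and~\eqref{eq:frame} holds with $b_1=b_2=1$. In both cases $\bar x=0$ and $\partial_1F(0)=\{-\epsilon\}$. Thus $\bar x$ is not $(1,\epsilon')$-Goldstein stationary for any $\epsilon'<\epsilon$.

\section{Conclusion}

Both Goldstein stationarity theorems of~\cite{dkrz} follow, with optimal constants, from minimizing $F+\epsilon\n{\cdot-\bar x}$ over the polling ball. The algorithm enters only through the fact that its rejected trial points accumulate at every point of a sphere around $\bar x$. Lemma~\ref{l:key} therefore applies to any other method with this property and a bounded evaluation error.

\end{document}
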